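# Ghost penalties on networks: Size-independent complexity and the critical dimension for KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex problems whose objective terms and constraints couple neighboring agents of a graph. No constraint qualification is assumed. We ask how often a single agent must evaluate its functions before the KKT conditions hold to accuracy $\delta$ at every agent. On every graph of bounded degree we give upper bounds, attained by an asynchronous method, and corresponding lower bounds for all algorithms. For the scaled KKT conditions the answer is the volume of the graph at scale $1/\delta$, times $\delta^{-2}$. For the unscaled conditions it is governed by a transport problem with square-root losses and has a phase transition. On grids, both the work and the multipliers can be bounded independently of the number of agents if and only if the dimension is at most two.

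## 1. Introduction

The problems studied in this paper have the form

$$
\begin{array}{cl}
\underset{x}{\text{minimize}} & \sum_{j\in V} f_j(x)\\[3pt]
\text{s.t.} & g_j(x)\le 0,\quad x_j\in K_j\qquad (j\in V).
\end{array}\tag{P}
$$

Here $V$ is the vertex set of a connected graph with $N\ge2$ vertices, called agents. Agent $j$ owns the block $x_j$, a nonempty closed convex set $K_j\subseteq\mathbb R^{n_j}$, and smooth, possibly nonconvex functions $f_j$ and $g_j=(g_{jl})_l$. These functions depend only on the blocks in $\mathcal N_j$, the set consisting of $j$ and its neighbors. Discretized control problems, power networks and multi-agent systems have this structure.

Facchinei, Kungurtsev, Lampariello and Scutari [11] analyzed nonconvex constrained optimization without constraint qualifications by means of a *ghost* penalty, a merit function that is used in the proofs but not by the algorithm. They name distributed and multi-agent optimization as settings that their theory should eventually reach. They also distinguish complexity bounds, whose constants are known beforehand, from rates that involve unknown quantities such as the size of the multipliers.

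On a network this raises a basic question. An agent sees only a few neighbors. Can its work and its multipliers be bounded beforehand, however large the network is? A global merit function does not answer this, because its initial gap is of order $N$ and the whole decrease may be spent at one agent. We use two finer objects, neither of which the algorithm computes: a separate ghost penalty for each agent, and a flow that records how the agents exchange penalty values. The main results are as follows.

(a) For *scaled* KKT points, the optimal number of evaluations at agent $o$ is of order $\delta^{-2}\sum_j\exp(-\Theta(\delta)\operatorname{dist}(o,j))$ (Theorems 1 and 2).

(b) For *unscaled* KKT points, the optimal number at the busiest agent is of order $\delta^{-3}\Gamma(\delta)^2$, and the unavoidable size of the multipliers is of order $\Gamma(\delta)/\delta$. This holds up to logarithmic factors in the bounds and in the argument of $\Gamma$ (Theorems 3 and 4). The quantity $\Gamma(\eta)$ is the largest amount that can be gathered at one vertex when each vertex supplies one unit and sending $F$ units across an edge consumes $\eta\sqrt F$.

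(c) On grids, $\Gamma(\eta)$ is bounded independently of $N$ for every $\eta>0$ exactly in dimensions one and two (Theorem 5).

For large grids, the busiest agent therefore needs the following numbers of evaluations.

| Dimension | Scaled KKT | Unscaled KKT |
|---|---|---|
| $d=1$ | $\Theta(\delta^{-3})$ | $\tilde\Theta(\delta^{-7})$ |
| $d=2$ | $\Theta(\delta^{-4})$ | between $\exp(c/\delta)$ and $\exp(C\delta^{-2}\log^2(1/\delta))$ |
| $d\ge3$ | $\Theta(\delta^{-2-d})$ | $\tilde\Theta(N^2\delta^{-3})$ |

Results (a) and (b) belong to the complexity theory of constrained problems without constraint qualifications. For scaled conditions, [11] gives $O(\delta^{-4})$ iterations and Cartis, Gould and Toint [7] give $O(\delta^{-2})$ evaluations. Hinder and Ye [15] reach Fritz John points with a barrier method. Birgin et al. [5] argue for unscaled conditions and obtain first-order bounds between $O(\delta^{-3})$ and $O(\delta^{-5})$. The distributed scheme of [18] needs $O(\delta^{-4})$ iterations. All these bounds contain a global gap, which for (P) grows with $N$, and in them scaled and unscaled conditions differ only by a power of $\delta$. The table shows that on a network the difference can be exponential or unbounded.

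Other work exploits graph structure for different purposes. Shin, Anitescu and Zavala [16] prove decay of sensitivity near a solution, under linear independence and second-order conditions. Ding, Maros and Scutari [10] develop message-passing decompositions. Balliu et al. [3] solve discrete local potential problems in polylogarithmically many rounds, when the local functions are completely known and computation is free. We know of no earlier size-independent bounds for (P) without a constraint qualification, nor of lower bounds of the kind proved here.

Several of our tools come from elsewhere. Exponentially weighted energies are used for majority dynamics [14, 19], and localized energy balances for extended gradient systems [12]. Quadratic upper approximations appear in [2, 11], lazy evaluation in [8, 9], and gradient thresholds ("dry friction") in [1]. Our rule for relaxing constraints imitates hardening in plasticity [17]. Transport with concave costs, the dyadic construction of Section 6, and the critical exponent $1-1/d$ are classical in branched transport [4, 13, 20]. What we add is the two-way link between these graph quantities and the complexity of (P), and the planar bound for flows that must pay their own costs.

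Section 2 contains the definitions and Section 3 the algorithm. Sections 4 and 5 treat the scaled and the unscaled conditions. Section 6 determines the critical dimension.

## 2. Approximate Stationary Points

Let $K=\prod_jK_j$, and let $\nabla_i$ denote the gradient with respect to $x_i$. The number $D\ge 2$ bounds both $|\mathcal N_j|$ and the number of constraints of each agent. Unspecified constants depend only on $D$. Throughout, $0<\delta\le 1/(30D)$.

**Assumption A.** For every $j$ and every $u\in\{f_j,g_{j1},g_{j2},\dots\}$:

A1) $u$ is $C^1$ on an open set containing $K$, and $\nabla u$ is $1$-Lipschitz on $K$;

A2) $\|\nabla_i u\|\le1$ on $K$ for all $i\ne j$;

A3) $0\le f_j\le1$ on $K$.

Other uniform bounds reduce to these by shifting the $f_j$ and rescaling. For multipliers $\xi=(\xi_j)_j\ge0$, set

$$
L(x,\xi)=\sum_j\big(f_j(x)+\xi_j^Tg_j(x)\big),\qquad s_i=1+\sum_{j\in\mathcal N_i}\|\xi_j\|_1 .
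$$

**Definition 1.** Consider, for $x\in K$ and $\xi\ge0$, the conditions

$$
g_{il}(x)\le\delta,\qquad \xi_{il}=0\ \text{ if } g_{il}(x)<-\delta,\qquad
\Big\|P_{K_i}\Big(x_i-\frac{\nabla_iL(x,\xi)}{b_i}\Big)-x_i\Big\|\le\delta \tag{1}
$$

for all $i$ and $l$. The point $x$ is a *scaled* $\delta$-KKT point if (1) holds for some $\xi$ with $b_i=s_i$. It is an *unscaled* $\delta$-KKT point if (1) holds for some $\xi$ with $b_i=1$.

These are agent-by-agent versions of the notions in [7, 11] and in [5], respectively. The tolerance applies to each constraint and each block, not to their sum over the network. For a fixed problem, normalizing the multipliers shows that limits of such points as $\delta\downarrow0$ are KKT or Fritz John points.

We assume that a starting point $x^0\in K$ with $g_{jl}(x^0)\le\delta/4$ for all $j,l$ is given. Section 4.2 treats infeasible starting points.

An *evaluation at agent $j$* returns the values and gradients of $f_j$ and $g_j$ at one point. Our lower bounds allow centralized randomized algorithms that know the graph and pay nothing for computation. Such an algorithm *finds a point with budget $Q$ at $o$* if, on every instance satisfying Assumption A with a feasible $x^0$, it makes at most $Q$ evaluations at $o$ and succeeds with probability at least $2/3$. The dimensions $n_j$ are arbitrary.

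We use one external result.

**Proposition 1** ([6, Theorem 2], with $p=1$). *There is a universal $c_0>0$ with the following property. Let $\Delta,\epsilon>0$, and take any randomized algorithm that queries values and derivatives. Then there is a smooth function $h$ on some $\mathbb R^n$, with $1$-Lipschitz gradient and $h(0)-\inf h\le\Delta$, such that for every $t<c_0\Delta\epsilon^{-2}$, with probability greater than $1/2$, none of the first $t$ query points satisfies $\|\nabla h\|\le\epsilon$.*

The answers are expressed through two graph quantities. The first is the weighted volume

$$
Z_o(\beta)=\sum_{j\in V}\exp(-\beta\operatorname{dist}(o,j)).
$$

For the second, a *flow* is an orientation of finitely many edges, without directed cycles, together with a number $F_e>0$ for each resulting arc $e$. Let $I_j$ be the total flow entering $j$.

**Definition 2.** A flow is *$\eta$-admissible* if

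$$
\sum_{e\text{ leaving }j}\big(F_e+\eta\sqrt{F_e}\big)\le 1+I_j\qquad\text{for every } j. \tag{2}
$$

We set $\Gamma_o(\eta)=1+\sup I_o$, where the supremum is over $\eta$-admissible flows, and $\Gamma(\eta)=\max_o\Gamma_o(\eta)$.

For a finite vertex set $S$, let $\operatorname{div}(S)$ be the flow leaving $S$ minus the flow entering it. This function is additive in $S$, and (2) gives $\operatorname{div}(S)\le|S|$.

**Lemma 1.** *Let $F$ be $\eta$-admissible and let $v$ be a vertex.*

*(i) Arcs can be deleted so that the flow remains admissible, $I_v$ is unchanged, and no arc leaves $v$. In particular, $\Gamma(\eta)\le N$.*

*(ii) If $v\in S$, every arc leaving $v$ carries at most $|S|$ plus the flow entering $S$.*

*Proof.* (i) Keep the arcs whose head is $v$ or has a directed path to $v$. A vertex that retains an outgoing arc retains all its incoming arcs, so (2) persists. No arc leaves $v$, by acyclicity. Then $I_v=\operatorname{div}(V\setminus\{v\})\le N-1$.

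(ii) Let $U$ consist of $v$ and the vertices with a directed path to $v$ inside $S$. Every arc entering $U$ enters $S$, and every arc leaving $v$ leaves $U$. Now use $\operatorname{div}(U)\le|S|$. ∎

## 3. Direction Finding and Stepsize

Agent $j$ stores the point $z^j$ of its last evaluation. It replaces each of its functions $u$ by

$$
\tilde u(x)=u(z^j)+\nabla u(z^j)^T(x-z^j)+\|x-z^j\|_j^2 ,
$$

where $\|\cdot\|_j$ is the Euclidean norm of the blocks in $\mathcal N_j$. By A1, on $K$,

$$
0\le\tilde u(x)-u(x)\le\tfrac32\|x-z^j\|_j^2,\qquad
\|\nabla\tilde u(x)-\nabla u(x)\|\le3\|x-z^j\|_j. \tag{3}
$$

Define $\varphi$ on $(-\infty,\delta/2)$ by $\varphi(0)=0$ and

$$
\varphi'(t)=\frac{(t-\delta/4)_+}{\delta/2-t}.
$$

The function $\psi=1/(1+\varphi')$, extended by zero for $t\ge\delta/2$, is $(4/\delta)$-Lipschitz.

Each constraint also has a relaxation $\tau_{jl}\ge0$. The local penalties and the multipliers are

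$$
W_j=\tilde f_j(x)+\sum_l\varphi\big(\tilde g_{jl}(x)-\tau_{jl}\big),\qquad
\xi_{jl}=\varphi'\big(\tilde g_{jl}(x)-\tau_{jl}\big).
$$

They always refer to the current values of $x$, $z^j$ and $\tau$. The direction of agent $i$ is

$$
p_i=P_{K_i}(x_i-q_i/b_i)-x_i,\qquad q_i=\sum_{j\in\mathcal N_i}\nabla_iW_j .
$$

Let $H_i$ be one plus the largest of the norms $\|\nabla_i\tilde g_{jl}(x)\|$ with $j\in\mathcal N_i$, or $H_i=1$ if there are no such constraints.

The algorithm has two modes.

- In the *scaled mode*, $b_i=s_i$ and $\rho_j=1$.
- In the *unscaled mode*, $b_i=1$ and $\rho_j=1+\|\xi_j\|_1$. This mode uses a parameter $\kappa\ge1$ and the function $Y(\tau)=\exp(2\kappa\tau/\delta)$.

> **Algorithm 1.** Start with $x=x^0$, $z^j=x^0$ for all $j$, and $\tau=0$. Repeat the following steps.
>
> **(S.1)** If $\|p_i\|\le\delta/2$ for all $i$, stop. Otherwise choose any $i$ with $\|p_i\|>\delta/2$.
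>
> **(S.2)** Set $x_i\leftarrow x_i+\gamma\,p_i/\|p_i\|$, where $\gamma=\dfrac{\delta^2b_i}{80D^2H_i^2s_i^2}$.
>
> **(S.3)** (Unscaled mode only.) For all $j\in\mathcal N_i$ and all $l$ with $\xi_{jl}>Y(\tau_{jl})$, increase $\tau_{jl}$ until $\xi_{jl}=Y(\tau_{jl})$.
>
> **(S.4)** Each $j\in\mathcal N_i$ with $\rho_j\|x-z^j\|_j>\delta/(6D)$ sets $z^j\leftarrow x$ and makes an evaluation.

An iteration involves only agent $i$ and data held by its neighbors. The order of the agents is arbitrary. Iterations of agents at distance at least three commute, so they may run simultaneously.

The equation in (S.3) has a unique solution, because $\xi_{jl}$ is continuous and nonincreasing in $\tau_{jl}$, while $Y$ increases to infinity. By (3), step (S.4) increases neither $W_j$ nor $\xi_j$. Hence every iteration starts with

$$
\rho_j\|x-z^j\|_j\le\frac{\delta}{6D}\quad\text{for all } j,
\qquad\text{and, in the unscaled mode,}\quad \xi_{jl}\le Y(\tau_{jl}). \tag{4}
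$$

Initially $W_j\le1$, and at all times $W_j\ge0$.

**Lemma 2.** *Step (S.2) keeps $x$ in $K$ and all $W_j$ finite. The changes $\Delta W_j$ that it causes satisfy*

$$
\sum_{j\in\mathcal N_i}\Delta W_j\le-\tfrac38\,\delta\, b_i\gamma,\qquad
|\Delta W_j|\le2\gamma\max\{b_i,\,1+\|\xi_j\|_1\}\quad(j\ne i), \tag{5}
$$

*where $b_i$ and $\xi$ are taken before the step.*

*Proof.* Since $\gamma\le\delta/2<\|p_i\|$, the new block belongs to $K_i$.

Along the step, $\|\nabla_i\tilde g_{jl}\|\le H_i$. Therefore $\psi(\tilde g_{jl}-\tau_{jl})$, which starts at a value of at least $1/s_i$, changes by at most $4H_i\gamma/\delta\le1/(2s_i)$. It stays positive, so $W_j$ stays finite. Moreover, each multiplier changes by at most $8H_is_i^2\gamma/\delta$.

At most $D^2$ constraints are involved. For every point $y$ of the step, it follows that

$$
\sum_{j\in\mathcal N_i}\|\nabla_iW_j(y)-\nabla_iW_j(x)\|
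\le2Ds_i\gamma+\frac{8D^2H_i^2s_i^2\gamma}{\delta}\le\frac{\delta b_i}8 .
$$

Thus $\Delta W_j=\gamma\nabla_iW_j(x)^Tp_i/\|p_i\|+\varepsilon_j$, with $\sum_j|\varepsilon_j|\le\gamma\delta b_i/8$.

The projection inequality $q_i^Tp_i\le-b_i\|p_i\|^2$ now gives the first estimate. For $j\neq i$, A2, (3) and (4) give $\|\nabla_iW_j(x)\|\le\frac32(1+\|\xi_j\|_1)$, which proves the second. ∎

**Lemma 3.** *If Algorithm 1 stops with $\tau_{jl}\le\delta/2$ for all $j,l$, then $(x,\xi)$ satisfies (1).*

*Proof.* We have $g_{jl}\le\tilde g_{jl}<\delta/2+\tau_{jl}\le\delta$. If $\xi_{jl}>0$, then $\tilde g_{jl}>\delta/4$, so $g_{jl}>0$ by (3) and (4). In both modes, (3) and (4) also give

$$
\|\nabla_iL(x,\xi)-q_i\|\le3\sum_{j\in\mathcal N_i}(1+\|\xi_j\|_1)\|x-z^j\|_j\le\delta b_i/2 .
$$

The last condition in (1) follows from $\|p_i\|\le\delta/2$ and the nonexpansiveness of the projection. ∎

We write $\ell_i$ for the total length of the steps made so far by agent $i$.

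## 4. Complexity Analysis for Scaled KKT Points

Since a ghost penalty is never computed, each agent can be assigned its own. The threshold in (S.1) makes all of them decrease along the same run.

**Theorem 1.** *Under Assumption A, the scaled mode of Algorithm 1 stops at a scaled $\delta$-KKT point. Every agent $o$ makes at most*

$$
1+48D\,\delta^{-2}Z_o\big(\delta/(32D)\big)
$$

*evaluations. If in addition $\|\nabla_jg_{jl}\|\le1$ on $K$ for all $j,l$, then agent $o$ makes $O(\delta^{-3}Z_o(\delta/(32D)))$ steps, and the whole network makes $O(N\delta^{-3})$ steps.*

*Proof.* Put $\beta=\delta/(32D)$ and $w_j=\exp(-\beta\operatorname{dist}(o,j))$. The ghost penalty of $o$ is

$$
\mathcal W=\sum_jw_jW_j .
$$

It is nonnegative and initially at most $Z_o(\beta)$. For $j\in\mathcal N_i$ we have $|w_j-w_i|\le2\beta w_i$. By (5), a step of agent $i$ gives

$$
\Delta\mathcal W=w_i\sum_j\Delta W_j+\sum_{j\ne i}(w_j-w_i)\Delta W_j
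\le w_is_i\gamma\big(-\tfrac38\delta+4\beta D\big)=-\tfrac14\delta\,w_is_i\gamma .
$$

Evaluations do not increase $\mathcal W$. Summing over the steps of all agents yields

$$
\sum_{\text{steps}}w_is_i\gamma\le 4Z_o(\beta)/\delta . \tag{6}
$$

In particular the iterates have finite length, so the $H_i$ remain bounded. Since $s_i\gamma=\delta^2/(80D^2H_i^2)$, there are only finitely many steps. Lemma 3 applies because $\tau=0$.

Between two evaluations at $o$, the agents in $\mathcal N_o$ travel a total length greater than $\delta/(6D)$. Their weights are at least $1/2$, so (6) gives $\sum_{i\in\mathcal N_o}\ell_i\le8Z_o(\beta)/\delta$. This proves the bound on evaluations.

Under the additional hypothesis, $H_i\le3$, and (6) bounds the number of steps of $o$. The same argument with $w\equiv1$ bounds the total. ∎

### 4.1. The bound is optimal on every graph

**Theorem 2.** *On any graph and for any agent $o$, an algorithm that finds scaled $\delta$-KKT points with budget $Q$ at $o$ satisfies*

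$$
Q+2\ge\frac{c_0}{50D^2}\,\delta^{-2}Z_o(6D\delta).
$$

*This holds even if the functions of all other agents are affine and known to the algorithm.*

*Proof.* Take a shortest-path tree rooted at $o$. Set $\theta=1-5D\delta$ and $Z=\sum_j\theta^{\operatorname{dist}(o,j)}$. Since $5D\delta\le1/6$, we have $Z\ge Z_o(6D\delta)$. Let $h$ have a $1$-Lipschitz gradient, with $h(0)=0$ and $\inf h\ge-Z/2$.

Every agent owns a variable $y_j\in[0,1]$ and has $f_j=1-y_j$. In addition, each $j\ne o$ owns $t_j\in\mathbb R$, and $o$ owns $\zeta\in\mathbb R^n$. The constraints are

$$
g_j=y_j+\theta\sum_{k\text{ child of }j}t_k-t_j\quad(j\ne o),\qquad
g_o=y_o+\theta\sum_{k\text{ child of }o}t_k+h(\zeta).
$$

Assumption A holds, and $x^0=0$ is feasible.

Suppose that $(x,\xi)$ satisfies (1) with $b_i=s_i$. Put $\bar\xi=\max_j\xi_j$, so that $s_j\le D(1+\bar\xi)$.

If $\bar\xi\le1/4$, then $(1-\xi_j)/s_j\ge3/(5D)>\delta$. The $y_j$-component of (1) then forces $y_j\ge1-\delta$ for all $j$. The variables $t_j$ cancel in the weighted sum of the constraints, and we obtain the contradiction

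$$
\delta Z\ge\sum_j\theta^{\operatorname{dist}(o,j)}g_j
=\sum_j\theta^{\operatorname{dist}(o,j)}y_j+h(\zeta)\ge(\tfrac12-\delta)Z .
$$

Hence $\bar\xi>1/4$ and $s_j<5D\bar\xi$. For $j\ne o$, the $t_j$-component of (1) gives $\xi_j\le\theta\bar\xi+\delta s_j<\bar\xi$. Thus $\xi_o=\bar\xi$, and the $\zeta$-component gives $\|\nabla h(\zeta)\|\le5D\delta$.

An evaluation at $o$ can be simulated by one query to $h$, and other evaluations need none. We use one further query to normalize $h(0)$ and one at the output. Proposition 1, with $\Delta=Z/2$ and $\epsilon=5D\delta$, completes the proof. ∎

Consequently, a family of graphs of bounded degree admits size-independent bounds for every $\delta$ if and only if $Z_o(\beta)$ is uniformly bounded for every $\beta>0$. This means that the volumes of balls grow uniformly subexponentially with the radius.

### 4.2. Infeasible starting points

**Corollary 1.** *Suppose that Assumption A holds and only that $g_{jl}(x^0)\le1$ for all $j,l$. With $O(\delta^{-2}Z_o(\delta/(32D)))$ evaluations at each agent $o$, one can find $x\in K$ with one of the following properties.*

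*(i) All constraints satisfy $g_{jl}(x)\le\delta/4$.*

*(ii) The point $x$ is infeasible and approximately stationary for $\sum_{j,l}(g_{jl})_+$. Precisely, the last two conditions of (1) hold with $f\equiv0$ and $b_i=s_i$, for multipliers in $[0,1]$ whose maximum is $1$ and which equal $1$ whenever $g_{jl}(x)\ge\delta/4$.*

*Proof.* Run the scaled mode with $f\equiv0$ and with $\varphi'(t)=\min\{1,4t_+/\delta\}$ on $\mathbb R$. The function $\psi$ is again $(4/\delta)$-Lipschitz, and initially $W_j\le D$. Lemma 2, the proof of Theorem 1 with an extra factor $D$, and the residual estimate of Lemma 3 therefore remain valid.

If all $\tilde g_{jl}\le\delta/4$ at termination, then (i) holds. Otherwise some multiplier equals $1$, and (ii) follows from (3) and (4). ∎

In case (i), the point $x$ is a valid starting point for either mode.

## 5. Complexity Analysis for Unscaled KKT Points

In the unscaled mode, the decrease guaranteed by (5) no longer grows with the multipliers, so the weights of Section 4 do not work. We follow instead the transfer of penalty values between neighbors.

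The square root in (2) has a simple origin. Passing an amount $F$ through a constraint with multiplier $\xi$ requires a displacement of about $F/\xi$. The threshold in (S.1) makes this cost about $\delta F/\xi$. Step (S.3) makes reaching the multiplier $\xi$ cost about $\delta\xi/\kappa$. Whatever $\xi$ is, the sum is at least of order $\delta\sqrt{F/\kappa}$.

**Theorem 3.** *Let Assumption A hold. Choose $\kappa\ge1$ such that*

$$
\exp(\kappa)\ge 4D\kappa\,\Gamma(\eta)/\delta,\qquad\text{where}\quad \eta=\frac{\delta}{6D\sqrt\kappa}. \tag{7}
$$

*Then the unscaled mode of Algorithm 1 stops at an unscaled $\delta$-KKT point whose multipliers satisfy $\|\xi_j\|_1\le4D\kappa\Gamma(\eta)/\delta$. Every agent makes at most*

$$
1+144D^4\kappa\,\delta^{-3}\,\Gamma(\eta)^2
$$

*evaluations. If in addition $\|\nabla_jg_{jl}\|\le1$ on $K$ for all $j,l$, every agent makes $O(\kappa^2\delta^{-5}\Gamma(\eta)^3)$ steps.*

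By Lemma 1, the choice $\kappa=2\log(4DN/\delta)$ satisfies (7) on every graph. Section 6 gives choices independent of $N$ in dimensions one and two.

*Proof.* Consider the state after any finite number of iterations, and define

$$
M_i=1+\sum_lY(\tau_{il}),\qquad \lambda_i=\tfrac38\delta\,\ell_i+\frac{\delta}{2\kappa}M_i .
$$

For neighbors $i\ne j$, let $J_{ij}$ be the total change of $W_j$ caused by the steps (S.2) of agent $i$. Put $E_{ij}=J_{ij}-J_{ji}$.

*A balance at each agent.* When (S.3) raises a relaxation from $\tau$ to $\tau'$, the corresponding local penalty decreases by

$$
\int_\tau^{\tau'}\varphi'(\tilde g_{il}-t)\,dt\ \ge\ \int_\tau^{\tau'}Y(t)\,dt .
$$

In total, (S.3) has therefore decreased $W_i$ by at least

$$
\frac\delta{2\kappa}\sum_l\big(Y(\tau_{il})-1\big)\ge\frac{\delta}{2\kappa}M_i-1 .
$$

By (5), the steps of $i$ have changed $W_i$ by at most $-\frac38\delta\ell_i-\sum_jJ_{ij}$. The steps of its neighbors have changed it by $\sum_jJ_{ji}$, and evaluations have not increased it. The total change of $W_i$ is at least $-1$. Hence

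$$
\sum_jE_{ij}+\lambda_i\le2 . \tag{8}
$$

*A bound on each edge.* The relaxations never decrease, so (4) and (5) give $|J_{ij}|\le2M_j\ell_i$. Consequently,

$$
|E_{ij}|\le\frac{64\kappa}{3\delta^2}\lambda_i\lambda_j,\qquad\text{and so}\qquad
\lambda_i+\lambda_j\ge\frac{\delta}{3\sqrt\kappa}\sqrt{|E_{ij}|}. \tag{9}
$$

*An admissible flow.* Orient an edge from $i$ to $j$ when $E_{ij}>0$. As long as a directed cycle exists, subtract its smallest value from all its arcs. This preserves (8) and (9), and leaves acyclic values $E_e$. For $e=(i,j)$, set

$$
F_e=\tfrac12\big(E_e-\lambda_j/D\big)_+ ,
$$

and discard the arcs with $F_e=0$. For a remaining arc $e=(i,j)$, (9) gives

$$
2\big(F_e+\eta\sqrt{F_e}\big)\le E_e-\frac{\lambda_j}D+\frac{\lambda_i+\lambda_j}D=E_e+\frac{\lambda_i}D .
$$

For every arc entering $i$ we have $E_e\le2F_e+\lambda_i/D$. At most $D-1$ edges meet $i$. Substituting these inequalities in (8) yields

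$$
2\sum_{e\text{ leaving }i}\big(F_e+\eta\sqrt{F_e}\big)+\frac{\lambda_i}{D}\le2+2I_i .
$$

Thus $F$ is $\eta$-admissible, and $\lambda_i\le2D\Gamma(\eta)$. It follows that

$$
\ell_i\le6D\Gamma(\eta)/\delta,\qquad M_i\le4D\kappa\Gamma(\eta)/\delta . \tag{10}
$$

*Conclusion.* The bounds (10) hold at all times. They bound the iterates, the $H_i$ and the $s_i$, so the stepsizes are bounded away from zero. Since the lengths are bounded, the algorithm stops.

By (7) and (10), $Y(\tau_{il})\le\exp(\kappa)$, that is, $\tau_{il}\le\delta/2$. Lemma 3 applies, and (4) gives the bound on the multipliers.

Between two evaluations at $j$, the agents in $\mathcal N_j$ travel more than $\delta/(6DM_j)$, where $M_j$ has its final value. Together with (10), this gives the bound on evaluations. Under the additional hypothesis, $H_i\le3$ and $s_i\le D\max_jM_j$. Dividing $\ell_i$ by the resulting lower bound on $\gamma$ gives the bound on steps. ∎

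### 5.1. Every admissible flow gives a hard problem

**Theorem 4.** *There is a universal $c>0$ such that, on any graph and for any agent $o$:*

*(i) an algorithm that finds unscaled $\delta$-KKT points with budget $Q$ at $o$ satisfies $Q+2\ge c\,\delta^{-3}\Gamma_o(12\delta)^2$;*

*(ii) there is a feasible instance satisfying Assumption A in which every solution of (1) with $b_i=1$ has $\|\xi_o\|_1\ge c\,\Gamma_o(12\delta)/\delta$.*

*Proof.* Write $\Gamma_o=\Gamma_o(12\delta)$. A single arc carrying $1/2$ is admissible, so $\Gamma_o\ge3/2$. We can therefore choose a $12\delta$-admissible flow with $I_o\ge\Gamma_o/4$.

Delete the arcs with $F_e<144\delta^2$. This reduces each inflow by at most $144D\delta^2\le1/8$. Halve the remaining values and apply Lemma 1(i). The result is an $8\delta$-admissible flow in which no arc leaves $o$ and

$$
\sqrt{F_e}\ge8\delta\ \text{ on all arcs},\qquad I_o\ge\Gamma_o/16 .
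$$

Each agent $j\ne o$ owns $y_j\in[0,1]$ and has $f_j=1-y_j$. For every arc $e$ leaving $j$, it also owns a variable $t_e\in\mathbb R$ and the constraint

$$
g_e=\frac{\beta_e}{\sqrt{F_e}}\Big(y_j+\sum_{e'\text{ entering }j}\sqrt{F_{e'}}\,t_{e'}\Big)-t_e,
\qquad \beta_e=\frac{F_e+4\delta\sqrt{F_e}}{1+I_j}.
$$

Agent $o$ owns $\zeta\in\mathbb R^n$, has $f_o=0$, and has the single constraint

$$
g_o=h(\zeta)+\frac{6\delta}{I_o}\sum_{e\text{ entering }o}\sqrt{F_e}\,t_e .
$$

Here $h$ has a $1$-Lipschitz gradient, $h(0)=0$ and $\inf h\ge-\delta$.

The point $x^0=0$ is feasible, and A1 and A3 are clear. To check A2, note that $(\sqrt{F_e}+4\delta)^2\le2+I_j$ by (2). The coefficient of $t_{e'}$ in $g_e$ is therefore at most $\sqrt{(2+I_j)I_j}/(1+I_j)\le1$. The coefficients of the $t_e$ in $g_o$ are at most $6\delta/\sqrt{I_o}\le1$.

Let $(x,\xi)$ satisfy (1) with $b_i=1$. Define

$$
\pi_o=\frac{6\delta\,\xi_o}{I_o},\qquad
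\pi_j=\sum_{e\text{ leaving }j}\frac{\beta_e\xi_e}{\sqrt{F_e}}\quad(j\ne o).
$$

For $e=(j,k)$, the $t_e$-component of (1) gives $\xi_e\le\sqrt{F_e}\,\pi_k+\delta$.

Suppose that $\pi_o\le1/2$. Induction against the direction of the arcs shows that $\pi_j\le1/2$ for all $j$, because

$$
\pi_j\le\sum_{e\text{ leaving }j}\beta_e\Big(\frac12+\frac\delta{\sqrt{F_e}}\Big)
=\sum_{e\text{ leaving }j}\frac{F_e+6\delta\sqrt{F_e}+8\delta^2}{2(1+I_j)}\le\frac12 .
$$

The last inequality uses $\sqrt{F_e}\ge8\delta$ and (2). Since $\partial L/\partial y_j=\pi_j-1$, the $y_j$-component of (1) forces $y_j\ge1-\delta\ge1/2$.

Next, induction along the arcs, using $g_e\le\delta$, gives

$$
\sqrt{F_e}\,t_e\ge\tfrac12\beta_e(1+I_j)-\delta\sqrt{F_e}\ge\tfrac12F_e .
$$

Hence $g_o\ge-\delta+3\delta>\delta$, which contradicts (1).

We conclude that $\xi_o>I_o/(12\delta)$, which proves (ii). The $\zeta$-component of (1) now gives $\|\nabla h(\zeta)\|\le12\delta^2/I_o$. Part (i) follows from Proposition 1, as in Theorem 2, with $\Delta=\delta$ and $\epsilon=12\delta^2/I_o$. ∎

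## 6. Boundedness of Multipliers: The Critical Dimension

It remains to determine when $\Gamma$ is bounded independently of the size of the graph.

**Theorem 5.** *Consider the grid $\{1,\dots,n\}^d$, with $N=n^d$, and let $0<\eta\le1/(7d)$.*

*(i) If $d=1$, then $\Gamma(\eta)\le1+2\eta^{-2}$. Moreover, $\Gamma(\eta)\ge\eta^{-2}/4$ when $n\ge\eta^{-2}$.*

*(ii) If $d=2$, then $\Gamma(\eta)\le\exp(C\eta^{-1}\log(1/\eta))$ for a universal $C$. Moreover, $\Gamma(\eta)\ge\frac18\exp(1/(3\eta))$ when $n\ge2^{1/(4\eta)}$.*

*(iii) If $d\ge3$, then $2^{-d-1}N\le\Gamma(\eta)\le N$.*

The upper bound in (ii) is the delicate part. A square of side $R$ supplies $R^2$ units, and moving them a distance $R$ costs only about $\eta R^2$. No single scale prevents transport. The proof must add up the losses of many scales without counting any loss twice.

*Proof of (i).* A vertex with an outgoing arc has at most one incoming arc. Induction along the arcs in (2) gives $F_e\le\eta^{-2}$, and hence the upper bound. For the lower bound, put $F=k/2$ on the $k$th arc of a directed path, for $k\le\eta^{-2}/2$.

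*Proof of (iii) and of the lower bound in (ii).* The upper bound in (iii) is Lemma 1.

For the lower bounds, we use only arcs that decrease a coordinate, so no cycles arise. An amount $\mu$ can be shipped along a path with at most $m\le\sqrt\mu/\eta$ arcs by putting $\mu-r\eta\sqrt\mu$ on its $r$th arc. In the accounting of (2), this uses at most $\mu$ at the start, uses nothing at intermediate vertices, and delivers at least $\mu-m\eta\sqrt\mu$. Shipments may be superposed, because the square root is subadditive.

Suppose that each dyadic cube of side $2^k$ has gathered $a_k2^{kd}$ at its lowest corner, starting with $a_0=1$. Ship these amounts to the lowest corners of the parent cubes, along paths with at most $d2^k$ arcs. We may take

$$
a_{k+1}=a_k-d\eta\,2^{k(1-d/2)}\sqrt{a_k}\ \ge\ a_k-d\eta\,2^{k(1-d/2)} .
$$

If $d\ge3$, the decrements sum to at most $1/2$. If $d=2$, then $a_k\ge1/2$ for $k\le1/(4\eta)$. In these ranges, $\Gamma(\eta)\ge2^{kd}/2$ whenever $2^k\le n$, which gives both lower bounds.

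*Proof of the upper bound in (ii).* We consider all $\eta$-admissible flows on $\mathbb Z^2$, each with finitely many arcs.

Call $\eta\sqrt{F_e}$ the *cost* of the arc $e$. Let $c(S)$ be the total cost of the arcs with tail in $S$, and let $c_T(S)$ be the part due to arcs with $F_e\ge T$. Define the additive set function

$$
X_T(S)=\operatorname{div}(S)+\tfrac12c_T(S).
$$

It is nonincreasing in $T$, and (2) implies

$$
X_T(S)\le|S|-\tfrac12c(S). \tag{11}
$$

Put $T(R)=(9R/\eta)^2$. Call the pair $(R,a)$ *valid* if

$$
X_{T(R)}(S)\le a|S|
$$

for every admissible flow and every $R\times R$ square $S$. By (11), the pair $(1,1)$ is valid.

Below, $S_1\subset S_2\subset\cdots$ are concentric squares, where $S_r$ has side $2r$. The *$r$th cut* consists of the $8r$ edges joining $S_r$ to its complement. These cuts are disjoint, and the endpoints of the $r$th cut lie in $S_{r+1}$.

**Step 1: passing to a larger scale.** Let $q=\lceil2^{22}\eta^{-4}\rceil$. We claim that if $(R,a)$ is valid and $a\ge\eta^2/1024$, then

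$$
\Big(8qR,\ a-\frac{\eta\sqrt a}{1024}\Big)\quad\text{is valid.} \tag{12}
$$

Note that $\eta\sqrt a/1024\le a/32$.

Put $m=qR$, $T=T(R)$ and $T'=T(8m)$. Consider a square $S=S_{4m}$, so that $|S|=64m^2$. If $c(S)\ge128m^2$, then $X_{T'}(S)\le0$ by (11), and we are done. We therefore assume

$$
c(S)<128m^2. \tag{13}
$$

Some cut with $2m\le r<4m$ then has cost at most $64m$, so it carries a total flow of at most $(64m/\eta)^2$. By Lemma 1(ii),

$$
F_e\le64m^2+(64m/\eta)^2<T'\qquad\text{for every arc with tail in }S_{2m}. \tag{14}
$$

There are two cases.

(I) Suppose that $\operatorname{div}(S_r)\le a|S_r|/2$ for some multiple $r$ of $R$ in $[m,2m]$. By (14), $X_{T'}(S_r)=\operatorname{div}(S_r)$. The set $S\setminus S_r$ is tiled by $R\times R$ squares, and $X_{T'}\le X_T$. Since $|S_r|\ge|S|/16$, we obtain

$$
X_{T'}(S)\le a|S\setminus S_r|+\tfrac12a|S_r|\le\big(a-\tfrac a{32}\big)|S| .
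$$

(II) Otherwise, $\operatorname{div}(S_r)>2am^2$ for all such multiples. Rounding any integer $r\in[m,2m]$ up to a multiple of $R$ adds at most $16mR$ vertices, each of divergence at most one. Hence

$$
\operatorname{div}(S_r)\ge2am^2-16mR\qquad(m\le r\le2m).
$$

By (13), at least $m/2$ of the cuts with $m\le r<2m$ have cost at most $256m$. On such a cut, the arcs with $F_e<T$ carry in total at most

$$
\sqrt T\cdot\frac{256m}\eta=\frac{2304\,mR}{\eta^2}.
$$

The arcs that leave $S_r$ and have $F_e\ge T$ therefore carry at least

$$
2am^2-2320\,mR/\eta^2\ge am^2,
$$

by the choice of $q$. Their cost is at least $\eta\sqrt a\,m$, and by (14) they all satisfy $F_e<T'$. Summing over these cuts gives

$$
c_T(S)-c_{T'}(S)\ge\tfrac12\eta\sqrt a\,m^2 .
$$

Tiling $S$ by $R\times R$ squares gives $X_T(S)\le a|S|$. Consequently,

$$
X_{T'}(S)\le\Big(a-\frac{\eta\sqrt a}{256}\Big)|S| .
$$

This proves (12) in both cases.

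Each application of (12) decreases $\sqrt a$ by at least $\eta/2048$. After at most $\lceil2048/\eta\rceil$ applications, we reach a valid pair with

$$
0<a<\eta^2/1024,\qquad \log R=O\big(\eta^{-1}\log(1/\eta)\big). \tag{15}
$$

**Step 2: a large inflow would have to come from infinity.** Fix the pair in (15), and let $T=T(R)$. Suppose that some admissible flow has a vertex $v$ with $I_v\ge(50T/\eta)^2$. By Lemma 1(i), we may assume that no arc leaves $v$, so that $X_T(\{v\})=-I_v$. Center the squares so that $v\in S_1$.

All but at most $8rR$ vertices of $S_r$ can be tiled by $R\times R$ squares. Apply validity to the tiles that do not contain $v$, and apply (11) to each remaining vertex other than $v$. This gives

$$
X_T(S_r)\le\frac{\eta^2r^2}{256}+R^2+8rR-I_v . \tag{16}
$$

Let $A_r$ be the flow entering $S_r$ on arcs with $F_e\ge T$. We show by induction that $A_r\ge(\eta r/8)^2$ for every $r\ge1$.

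If this holds for all smaller indices, summing the costs over the earlier cuts gives $c_T(S_r)\ge\eta^2r(r-1)/16$. The arcs of the $r$th cut with $F_e<T$ carry at most $8rT$. Using (16) and $T\ge81R^2$, we find

$$
\begin{aligned}
A_r&\ge-\operatorname{div}(S_r)-8rT=\tfrac12c_T(S_r)-X_T(S_r)-8rT\\
&\ge\frac{\eta^2r^2}{32}-\frac{\eta^2r^2}{256}+I_v-10rT\\
&\ge\frac{\eta^2r^2}{64}+\Big(\frac{\eta^2r^2}{100}+I_v-10rT\Big).
\end{aligned}
$$

The last parenthesis is at least $\eta r\sqrt{I_v}/5-10rT\ge0$. This completes the induction.

Every cut thus carries positive flow, although the flow has only finitely many arcs. This contradiction shows that $\Gamma(\eta)\le1+(50T/\eta)^2$, and (15) finishes the proof. ∎

**Corollary 2.** *On $d$-dimensional grids, for small $\delta$ and for $N$ large in terms of $\delta$, the optimal number of evaluations at the busiest agent obeys the table in Section 1. For $d\le2$, every feasible instance satisfying Assumption A has an unscaled $\delta$-KKT point whose multipliers are bounded in terms of $\delta$ and $D$ alone. For $d\ge3$, multipliers of order $N/\delta$ can be unavoidable.*

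*Proof.* On a grid of side at least $1/\beta$, we have $Z_o(\beta)=\Theta(\beta^{-d})$ for $\beta\le1$. Theorems 1 and 2 give the scaled column. The lower bounds in the unscaled case follow from Theorems 4 and 5.

For the upper bounds, Theorem 5 shows that (7) holds, for a sufficiently large constant $C$, with

$$
\kappa=\begin{cases}
C\log(1/\delta),& d=1,\\
C\delta^{-2}\log^2(1/\delta),& d=2,\\
C\log(N/\delta),& d\ge3.
\end{cases}
$$

For $d=2$, this uses $\log\Gamma(\eta)=O\big(\sqrt\kappa\,\delta^{-1}\log(\kappa/\delta)\big)$, which grows more slowly than $\kappa$. Theorem 3 now gives the stated bounds. ∎

**Remark 1.** For planar grids we have shown that the unscaled complexity is independent of $N$ and exponential in a power of $1/\delta$. Up to logarithms, that power lies between one and two. We have not determined its exact value.
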